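# Sample Size Analysis of Complementary Candid Incremental Principal Component Analysis in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples the complementary candid incremental PCA algorithm needs, from a random start, to find a Gaussian spike of strength $\theta$ in dimension $d\to\infty$. It stays within a constant factor of batch PCA exactly when $\theta$ is at least of order $\ln^2 d$. Above that order the factor is at most $9/8$. For a sufficiently strong spike of fixed rank $r$, with $\theta\le d^{1/4}$, all $r$ estimated vectors follow the same learning curve simultaneously, even while the vectors used for deflation are mostly noise.

## 1 Introduction

Principal component analysis (PCA) estimates the leading eigenvectors of a covariance matrix. Incremental methods do so one sample at a time, without storing the matrix. The complementary candid incremental PCA (CCIPCA) algorithm [1][2] was designed for high-dimensional image vectors and has no learning rate to tune. Its convergence analysis [1], however, fixes the dimension $d$ and lets the sample size $n$ grow. It treats each vector once the earlier ones have converged.

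When $n$ is smaller than $d$, the first vector can still be mostly noise. What does the complementary (deflation) step remove at that stage, and how long must the later vectors wait?

We answer this for the covariance $I+\theta P$, where $P$ is a projector of fixed rank. Put $s=n\theta/d$ and let $\theta\to\infty$. For batch PCA, the squared cotangent of the angle to the true subspace tends to $s$ [4]. For CCIPCA with a strong spike, it tends to an explicit function between $\frac89s$ and $s$, and the later vectors do not wait at all. The reason is that the algorithm deflates by a vector that has just absorbed the current sample. This removes between $1$ and $4/3$ times the corresponding signal coordinate, even when the overlap of that vector with the signal is small. For the first vector we also find the sample size for weaker spikes, down to constant $\theta$.

To our knowledge, the evidence for CCIPCA in high dimension has been experimental [2][3]. For Oja's rule with tuned learning rates, there are bounds that are optimal up to constants or logarithms [5][6][7]. Exact learning curves go back to statistical physics [8]. They were proved for several algorithms with an informative start in [9], and [10] studies an algorithm whose norm evolves with the data.

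The closest work concerns random starts. Ben Arous, Gheissari and Jagannath [11] found a logarithmic delay. Dey [12] obtained the sharp $d\ln d$ threshold for one vector of Oja's rule with a constant rate and a fixed spike. The amplified Gaussian variable in section 4.1 plays the same role as the one in [12]. Our results cover an untuned algorithm, growing spikes and deflation, and show when the logarithmic delay disappears. Lemma 5.1 uses the fact that pairwise orthogonalization increases volume, as in [13].

Section 2 states the results and section 3 links the algorithm to a curve. Sections 4 and 5 treat the first vector and the remaining vectors.

## 2 The Algorithm

With $u_1(n)=u(n)$ and $w_i(n)=v_i(n)/\|v_i(n)\|$, the algorithm of [1] is

$$v_i(n)=\frac{n-1}{n}v_i(n-1)+\frac1n u_i(n)u_i^T(n)w_i(n-1),\tag{1}$$

$$u_{i+1}(n)=u_i(n)-\big(u_i(n)\cdot w_i(n)\big)w_i(n).\tag{2}$$

Since $u_2(1)=0$, we start vector $i$ at time $n=i$, as in [2]. At that step the first term of Eq. (1) is omitted, and $w_i(i-1)$ is an independent uniform unit vector. We let $d\to\infty$ under two assumptions.

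1. The $u(n)$ are independent $N(0,A)$ vectors. Here $A=I+\theta P$, and $P$ is an orthogonal projector of fixed rank $r$.
2. The strength $\theta=\theta_d$ satisfies $\delta\le\theta\le d^{1-3\delta}$ for a fixed $\delta\in(0,1/6]$.

Write $\lambda=1+\theta$, $\ell=\ln d$ and $P^\perp=I-P$. The two relevant sample sizes are

$$N=\frac d\theta,\qquad n_*=\frac d2\Big(d^{1/(2\theta)}-1-\frac{\ln d}{2\theta}\Big).$$

Define

$$f(\rho)=\rho-\tfrac12\ln(1+2\rho),\quad g(\rho)=\rho^2-f(\rho),\quad \mu(\rho)=\frac{g(\rho)}{\rho^2},\quad \sigma(\rho)=\int_0^\rho\frac{f'}{\mu}.$$

Let $\bar\rho(s)$ be the inverse function of $\sigma$. The learning curve is $m(s)=\sqrt{\mu(\bar\rho(s))}$. For $0<c<1$, define $s_c$ by $m(s_c)^2=c$. Lemma 3.1 shows that

$$\frac{c}{1-c}<s_c<\frac98\cdot\frac c{1-c}.\tag{3}$$

We write "w.h.p." for "with probability tending to 1".

**Theorem 2.1** *Let $c_n=\|Pw_1(n)\|^2$ and fix $c\in(0,1)$. Let $T$ be either the first $n$ with $c_n\ge c$, or the first time from which $c_n\ge c$ holds forever.*

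*(a) If $\theta\to\infty$, then $T/(n_*+s_cN)\to1$ in probability.*

*(b) If $\theta$ is fixed, then, in distribution,*

$$\frac{T}{d^{1+1/(2\theta)}}\to\frac12\Big(\frac{1+2\theta}{\chi_r^2}\Big)^{1/(2\theta)}J(z_c),$$

*where $\chi^2_r$ is a chi-squared variable, $J(z)=\int_0^z\sqrt{1+t^{2\theta}}\,dt$ and $z_c=(c/(1-c))^{1/(2\theta)}$.*

**Theorem 2.2** *There is a constant $C_0=C_0(r)$ with the following property. Suppose $\ell^{C_0}\le\theta\le d^{1/4}$, and fix $B>0$. Then w.h.p. the range of $P$ has an orthonormal basis $e_1,\dots,e_r$ such that, for all $r\le n\le BN$, $i\le r$ and $j<i$,*

$$\|Pw_i(n)-m(n/N)e_i\|\le\frac{\ell^{C_0/3}}{\sqrt\theta},\qquad |w_i(n)\cdot w_j(n)|\le\frac{\ell^{C_0/3}}{\sqrt\theta}.$$

Note: when $\theta\to\infty$, batch PCA needs $(1+o(1))Nc/(1-c)$ samples [4]. If $\theta/\ell^2\to b\in[0,\infty]$, Theorem 2.1 gives $T/N\to s_c+1/(16b)$. With Eq. (3), this yields the threshold $\ln^2d$ and the factor $9/8$.

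## 3 Relation to a Learning Curve

Put $S_i(n)=nv_i(n)$, $R_i=\|S_i\|$, $\rho_i=R_i/d$ and $a_i(n)=u_i(n)\cdot w_i(n-1)$, with $S_i(i-1)=0$. Eq. (1) becomes

$$\begin{aligned}S_i(n)&=S_i(n-1)+a_i(n)u_i(n),\\ R_i(n)^2&=R_i(n-1)^2+a_i(n)^2\big(2R_i(n-1)+\|u_i(n)\|^2\big).\end{aligned}\tag{4}$$

In particular, $R_i$ never decreases.

In sections 3 and 4 we take $i=1$ and write $S_n,R_n,\rho_n,w_n,a_n$. Let $X_n=PS_n$, $Y_n=P^\perp S_n$ and $q_n=1+\theta c_n$. Let $\xi_n$ and $\eta_n$ be the coordinates of $u(n)$ in the directions of $Pw_{n-1}$ and $P^\perp w_{n-1}$. Given the past, they are independent $N(0,\lambda)$ and $N(0,1)$. The variables $\gamma_n=a_n/\sqrt{q_{n-1}}$ are independent $N(0,1)$.

By Gaussian tail bounds, the following event $\mathcal G$ holds w.h.p. up to time $d^{1+1/\delta}$:

- $\|Pu(n)\|^2=O(\lambda\ell)$ and $\|P^\perp u(n)\|^2=d+O(\sqrt{d\ell})$;
- every sum of $j$ consecutive $\gamma_n^2$, or of $j$ consecutive $\eta_n^2$, is $j+O(\sqrt{j\ell}+\ell)$;
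- $\gamma_1^2\ge1/\ell$ and $c_0\le d^{-1/2}$.

The symbols $\lesssim$ and $\asymp$ hide constants. The symbol $\sim$ means that the ratio tends to 1 in probability, uniformly over the stated range.

**Lemma 3.1** *Let $\beta(\rho)=g/(\rho f)=\mu/(\rho(1-\mu))$. For $\rho,s>0$,*

$$1<\beta<\tfrac43,\qquad \tfrac23s<\bar\rho(s)<s,\qquad \tfrac89s<\frac{m(s)^2}{1-m(s)^2}<s,$$

*and $m$ is strictly increasing.*

*Proof.* The function $f'(t)=2t/(1+2t)$ increases, while $f'(t)/t$ decreases. Since $g'(t)=2tf'(t)$, the number $\beta/2$ is the mean of $t/\rho$ under the density proportional to $f'$ on $[0,\rho]$. It therefore lies between $1/2$ and $2/3$, the means for the constant and linear densities. The same monotonicity gives

$$\frac{\mu(\rho)}{f'(\rho)}=\int_0^12t\,\frac{f'(\rho t)}{f'(\rho)}\,dt\in(\tfrac23,1),$$

and this ratio is $d\bar\rho/ds$. Finally, $m^2/(1-m^2)=g/f$, whose derivative in $s$ is $\beta(2-\beta)\in(\frac89,1)$. ◁

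We also use some direct consequences of the definitions. We have $f\asymp\rho^2/(1+\rho)$, $f\le\rho^2$, $1\le\rho f'/f\le2$, $\mu\asymp\min(1,\rho)$ and $\mu'=O(1)$. The functions $\bar\rho$ and $m^2$ are analytic at $0$, with slopes $2/3$ and $8/9$. Thus the constant $9/8$ in Eq. (3) cannot be lowered.

**Lemma 3.2** *On $\mathcal G$, for $1\le n\le d^{1+1/\delta}$, we have $\rho_n-\rho_{n-1}=O(d^{-\delta})$ and*

$$f(\rho_n)-f(\rho_{n-1})=(1+O(d^{-\delta}))\,a_n^2/d,\tag{5}$$

$$c_n=\mu(\rho_n)+O\Big(d^{-\delta}+\sqrt{n/(d+R_n)}\Big).\tag{6}$$

*Proof.* The first claim follows from $R_n-R_{n-1}\le|a_n|\|u(n)\|$. The left side of Eq. (5) equals

$$\frac1d\int_{R_{n-1}^2}^{R_n^2}\frac{dz}{2\sqrt z+d},$$

so Eq. (4) gives Eq. (5). Next,

$$\|Y_n\|^2=\sum_{t\le n}a_t^2\|P^\perp u(t)\|^2+2\sum_{t\le n}a_t\eta_t\|Y_{t-1}\|.$$

The first sum is $(1+O(d^{-\delta}))d^2f(\rho_n)$. By Cauchy–Schwarz, the second is $O(R_n\sqrt{d f(\rho_n)(n+\ell)})$. Dividing by $R_n^2$ gives Eq. (6). ◁

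**Lemma 3.3** *Fix $0<c<c'<1$. Suppose that at a stopping time $\nu$ we have $c_\nu\ge c'$ and $\theta(1-c')\rho_\nu\ge\frac23(1+\theta c')$. Then the conditional probability that $c_n<c$ for some $n>\nu$ is $O(\lambda/d)$.*

*Proof.* For $n\ge\nu$ we have $R_n\gtrsim d$. Let $\Delta$ denote the increment from $n$ to $n+1$, and let expectations be conditional on the past. Then $\Delta c=W/R_{n+1}^2$, where $W=\Delta\|X\|^2-c_n\Delta R^2$. Gaussian moments give

$$E\,W\ge c_n\big[2R_n\theta(1-c_n)-(1+\theta c_n)(d+O(\lambda))\big],$$

which is nonnegative when $c_n\le c'$.

Both $W$ and $\Delta R^2$ have $L^2$ norm $O(\lambda R_n)$, and $|\Delta c-W/R_n^2|\le|W|\Delta R^2/R_n^4$. Hence $\varphi_n=(c'-c_n)_+^2$ satisfies $E\,\Delta\varphi\lesssim\lambda^2/R_n^2$.

While $c_n\ge c$, we have $q_n\ge c\lambda$. Since $R_{n+1}\ge R_n+a_{n+1}^2$, this gives $E(1/R_n-1/R_{n+1})\gtrsim\lambda/R_n^2$. For a large constant $C$, the process $\varphi_n+C\lambda/R_n$ is thus a nonnegative supermartingale until $c_n<c$. It starts at $O(\lambda/d)$, and the maximal inequality finishes the proof. ◁

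Put $\bar n=n_*+N$, and define a level $\rho^\circ$ by

$$f(\rho^\circ)=(\bar n/d+\ell^{-3})\ln\ell.$$

Let $n_0$ be the first $n$ with $\rho_n\ge\rho^\circ$.

**Theorem 3.1** *Let $\theta\to\infty$ and fix $B$. On $\mathcal G\cap\{n_0\le2\bar n\}$, uniformly for $0\le n-n_0\le BN$,*

$$c_n=(1+o(1))\mu(\rho_n),\qquad \sigma(\rho_n)=\sigma(\rho^\circ)+\frac{n-n_0}N+o(1).$$

*Proof.* We have $\rho^\circ\ge\sqrt{f(\rho^\circ)}\ge\max(\theta^{-1/2},\ell^{-3/2})$. The error in Eq. (6), divided by $\mu(\rho_n)$, is therefore

$$O\Big(d^{-\delta}\ell^{3/2}+\sqrt{n/(d f(\rho^\circ))}\Big)=o(1).$$

It follows that $q_n=(1+o(1))\theta\mu(\rho_n)$. Eq. (5) now gives $\sigma(\rho_{n+1})-\sigma(\rho_n)=(1+o(1))\gamma_{n+1}^2/N$. Sum these increments. ◁

## 4 Prove Theorem 2.1

By passing to subsequences, we may treat the ranges $\theta\le\sqrt\ell$, $\sqrt\ell\le\theta\le\ell^3$ and $\theta\ge\ell^3$ separately.

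We use two standard martingale facts [14]. A centered martingale with predictable variation $O_P(\Lambda)$ has supremum $O_P(\sqrt\Lambda)$. Also, a centered martingale array is asymptotically normal if, in probability, its summed conditional covariances tend to a constant matrix and its summed conditional fourth moments tend to zero.

### 4.1 The overlap first grows from a Gaussian vector

Assume $\theta\le\ell^3$ here and in section 4.2. Let $\nu$ be the first $n\ge1$ with $\theta c_n\ge\ell^{-2}$. Define $\tau_n\ge0$ by

$$n=\frac d2(e^{\tau_n}-1-\tau_n).$$

Let $n_1$ and $n_2$ be the last indices with $\theta\tau_n\le\ell/5$ and $\theta\tau_n\le\ell$, respectively. Both exceed $\sqrt d$. We stop all processes at $\nu\wedge n_2$.

Before $\nu$ we have $q_n=1+O(\ell^{-2})$. Summing Eq. (5) gives

$$R_n=\frac d2(e^{\tau_n}-1)(1+O(\ell^{-2})),\qquad \ell^5\le n\le\nu\wedge n_2.\tag{7}$$

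By Eq. (5) and Eq. (6), $c_n=O(d^{-\delta})$ for $n\le\nu\wedge\sqrt d$. Hence $\nu>\sqrt d$.

Let $\Pi_n=\prod_{t=1}^{n-1}(1+\lambda/R_t)$. We have $R_1\gtrsim\sqrt{d/\ell}$ and $\lambda\tau_n=O(\ell)$, and the derivative of $\tau_n$ in $n$ is $2/(d(e^{\tau_n}-1))$. Eq. (7) therefore gives $\Pi_n\sim e^{\lambda\tau_n}$.

The process $M_n=X_n/\Pi_n$ is a martingale with $M_1=O_P(\sqrt\lambda)$. Its increment at time $n$ has conditional covariance

$$\Pi_n^{-2}\big(\lambda q_{n-1}P+\lambda^2Pw_{n-1}w_{n-1}^TP\big)=(1+o(1))\lambda e^{-2\lambda\tau_n}P.$$

The sum of $\lambda e^{-2\lambda\tau_n}$ over all $n$ is $\Lambda+O(\lambda)$, where

$$\Lambda=\frac{\lambda d}2\int_0^\infty e^{-2\lambda\tau}(e^\tau-1)\,d\tau=\frac d{4(1+2\theta)}.$$

Thus $\sup\|M_n\|^2=O_P(\Lambda)$. By Eq. (7),

$$c_n\sim\frac{\|M_n\|^2}{\Lambda}\cdot\frac{e^{2\theta\tau_n}}{(1+2\theta)\,d\,(1-e^{-\tau_n})^2},\qquad\sqrt d\le n\le\nu\wedge n_2.\tag{8}$$

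For $n\le n_1$ the right side is $O_P(d^{-1/10})$, so $\nu>n_1$ w.h.p.

The conditional fourth moments sum to $O_P(\lambda\Lambda)=o_P(\Lambda^2)$. The predictable variation after $n_1$ is $O_P(d^{3/5})=o_P(\Lambda)$. Hence $Z=M_{n_1}/\sqrt\Lambda$ is asymptotically standard normal in the range of $P$. For $n\ge n_1$, the first factor of Eq. (8) may be replaced by $\|Z\|^2$.

With this replacement the right side diverges at $n_2$, so $\nu<n_2$ w.h.p. Comparing it at $\nu-1$ and $\nu$ gives $\theta c_\nu\sim\ell^{-2}$. Since $1-e^{-\tau_\nu}\gtrsim\ell^{-2}$, we obtain, w.h.p.,

$$\tau_\nu=\frac{\ell+O(\ln\ell)}{2\theta}.$$

The value $\tau=\ell/(2\theta)$ corresponds to $n_*$, and $e^\tau-1-\tau$ has logarithmic derivative $O(1+1/\tau)$. Also $n_*\gtrsim N/\ell$. Consequently, for a constant $C$,

$$R_\nu\gtrsim\nu\ge\ell^{-C}\bar n\ \text{ w.h.p.},\qquad\text{and}\qquad\nu\sim n_*\ \text{ if }\theta\ge\sqrt\ell.\tag{9}$$

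### 4.2 After time $\nu$ the fluctuations are negligible

For $\nu\le n\le\nu+\ell\bar n$, the process $\prod_{t=\nu}^{n-1}(I+A/R_t)^{-1}S_n$ is a martingale. The inverse factors are contractions commuting with $P$. The components under $P$ and $P^\perp$ therefore have total variances $O(\lambda^2\ell\bar n)$ and $O(\lambda d\ell\bar n)$.

By Eq. (9) and $\bar n\ge d/\ell^3$, the first variance is $o(\|X_\nu\|^2)$. If $\theta\le\sqrt\ell$, then $\bar n\gtrsim de^{\sqrt\ell/2}$, and the second is $o(\|Y_\nu\|^2)$.

Put $\phi_n=\sum_{t=\nu}^{n-1}1/R_t$. Since $\sum\lambda^2/R_t^2=o(1)$ on this window,

$$\|X_n\|\sim\|X_\nu\|e^{\lambda\phi_n},\qquad\text{and}\qquad\|Y_n\|\sim\|Y_\nu\|e^{\phi_n}\ \text{ if }\theta\le\sqrt\ell.\tag{10}$$

### 4.3 The theorem holds for $\theta\le\sqrt\ell$

Put

$$H=\frac d2\Big(\frac{(1+2\theta)d}{\|Z\|^2}\Big)^{1/(2\theta)},\qquad z_n=\frac{d\,e^{\tau_\nu+\phi_n}}{2H}.$$

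Here $\tau_\nu\to\infty$. Eq. (7) and Eq. (8) give $\nu\sim\|Y_\nu\|\sim Hz_\nu$ and $z_\nu^{2\theta}\sim c_\nu\to0$. By Eq. (10),

$$\frac{c_n}{1-c_n}\sim z_n^{2\theta},\qquad R_n\sim Hz_n\sqrt{1+z_n^{2\theta}}.$$

Hence $1=R_n\ln(z_{n+1}/z_n)\sim H(J(z_{n+1})-J(z_n))$. Summing, and using $\nu\sim HJ(z_\nu)$, gives $n\sim HJ(z_n)$.

Since $H=O_P(\bar n)$, every fixed level $c$ is first reached inside the window, at a time $\sim HJ(z_c)$. As $\rho_\nu\to\infty$, Lemma 3.3 applies at the first passage of any $c'>c$. Letting $c'\downarrow c$ gives $T\sim HJ(z_c)$ for both meanings of $T$.

This proves part (b). If $\theta\to\infty$ in this range, then $J(z_c)\to1$, $H\sim n_*$ and $N=o(n_*)$, which gives part (a).

### 4.4 $n_0=n_*+o_P(\bar n)$ for $\theta\ge\sqrt\ell$

*Case 1: $\sqrt\ell\le\theta\le\ell^3$.* We have $f(\rho_\nu)\sim n_*/d$, so $n_0>\nu$ w.h.p. Put $L=d\rho^\circ$. Since $\rho\lesssim f+\sqrt f$ and $d\le\theta\bar n$, we have $L\lesssim\bar n\sqrt\theta\ln\ell$.

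Within the window of section 4.2 and before $n_0$, Eq. (10) gives

$$L\ge\|X_n\|\ge\tfrac12\|X_\nu\|e^{\lambda(n-\nu)/L}.$$

Eq. (9) gives $\ln(L/\|X_\nu\|)=O(\ln\ell)$. Therefore $n_0-\nu\lesssim\bar n(\ln\ell)^2/\sqrt\theta=o(\bar n)$, and $\nu\sim n_*$.

*Case 2: $\theta\ge\ell^3$.* Now $n_*=o(N)$ and $L=d\rho^\circ\asymp d\,\ell^{-3/2}\sqrt{\ln\ell}$. Thus $\lambda=o(L)$. We condition on $R_1^2\ge2L$, which holds w.h.p.

For $1\le n<n_0$, write $x=\|X_n\|$, $\xi=\xi_{n+1}$ and $\eta=\eta_{n+1}$. Projecting onto the direction of $X_n$ gives

$$\|X_{n+1}\|\ge\big|x(1+\xi^2/R_n)+\xi\eta\sqrt{1-c_n}\big|.$$

Let $\psi(x)=\ln(x^2+L)$ and $p=x^2/(x^2+L)$. A Gaussian average of $\psi$ increases with the absolute value of its center. For a lower bound we may therefore replace $R_n$ by $L$.

The function $\psi$ is convex in $\ln x$, with $|x\psi'''|\lesssim1/L$ and $|\psi''''|\lesssim1/L^2$. Taylor's formula gives

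$$E\,\psi(\|X_{n+1}\|)-\psi(x)\ge\frac\lambda L\big[2p+(1-c_n)(1-p)(1-2p)\big]-O(\lambda^2/L^2).$$

If $p\ge\frac12$, the bracket is at least $\frac78$. If $p<\frac12$, then $x^2<L\le R_n^2/2$, so $c_n<\frac12$ and the bracket is at least $\frac12$. The drift is thus at least $\lambda/(3L)$.

At time $n_0\wedge d^2$ we have $\|X\|\le L+\max_{t\le d^2}\|u(t)\|^2$, so $\psi$ has expectation $O(\ell)$ there. Optional stopping yields $n_0=O_P(\ell L/\lambda)=o_P(N)$.

### 4.5 Summary

It remains to prove part (a) for $\theta\ge\sqrt\ell$. Fix $c<c'<c''<1$, and consider the stopping time $n=n_0+\lceil s_{c''}N\rceil$. By Theorem 3.1 and Lemma 3.1, w.h.p.

$$c_n\ge c',\qquad\rho_n\ge\bar\rho(s_{c'})>\frac34\cdot\frac{c'}{1-c'}.$$

Lemma 3.3 gives $T\le n_*+s_{c''}N+o_P(\bar n)$. Now let $c''\downarrow c$.

For the lower bound, pass to a subsequence on which $\rho^\circ$ either tends to zero or stays away from zero.

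If $\rho^\circ\to0$, then $\bar n=o(d)$, and Eq. (6) gives $c_n=o(1)$ up to $n_0$. After $n_0$, Theorem 3.1 gives $c_n=m((n-n_0)/N)^2+o(1)$. Hence $T\ge n_0+(s_c-o(1))N$.

Otherwise $\bar n\gtrsim d/\ln\ell$. Then $N=o(n_*)$ and $\theta\le\ell^3$, so $T\ge\nu\sim n_*$. ◁

## 5 Prove Theorem 2.2 with Induction

Put $\varepsilon=\theta^{-1/2}$ and $s=n/N$. The assumption $\theta\le d^{1/4}$ means $N\ge\varepsilon^{-6}$.

We write $F\prec G$, or $F=\tilde O(G)$, if w.h.p. $\|F\|\le\ell^CG$ throughout the stated range. The exponents $C$ depend only on $r$, and $C_0$ is chosen last. We prove by induction on $i$ that there are orthonormal $e_i$ in the range of $P$ such that, for $\varepsilon^2\le s\le B$,

$$\rho_i-\bar\rho(s)\prec\varepsilon\sqrt s,\qquad Pw_i-m(s)e_i\prec\varepsilon,\qquad w_j\cdot w_i\prec\varepsilon\sqrt s\quad(j<i).\tag{11}$$

### 5.1 The vectors stay nearly orthogonal

Let $\Gamma_n$ be the Gram determinant of the vectors $w_j(n)$ with $j\le\min(r,n)$. Let $\pi_n$ be the fraction of $\|u(n)\|^2$ lying in the span of the corresponding vectors at time $n-1$.

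**Lemma 5.1** *Almost surely,*

$$-\ln\Gamma_n+\sum_{t\le n}\ \sum_{j\le\min(r,t-1)}\frac{a_j(t)^2}{\|u(t)\|^2}\le-\sum_{t\le n}\ln(1-\pi_t).$$

*Proof.* At time $t$, append the direction of $u(t)$ to the list of unit vectors. This multiplies the Gram determinant by $1-\pi_t>0$.

Eq. (1) and Eq. (2) replace the pair $(w_j(t-1),u_j/\|u_j\|)$ by $(w_j(t),u_{j+1}/\|u_{j+1}\|)$. The new pair is an orthonormal basis of the same plane. This divides the determinant by $1-a_j^2/\|u_j\|^2$, which is at most $\exp(-a_j^2/\|u(t)\|^2)$.

The last residual direction either starts a new vector or is discarded. Discarding a unit vector cannot lower the determinant. Take logarithms and sum over $t$. ◁

**Lemma 5.2** *For $\varepsilon^2\le s\le B$ and $l\ne j$,*

$$\rho_j\prec s,\qquad Pw_j\prec\sqrt s,\qquad w_l\cdot w_j\prec s.\tag{12}$$

*For smaller $s$, these bounds hold with $\varepsilon^2$ in place of $s$.*

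*Proof.* A $k\times n$ standard Gaussian matrix has least singular value at least $\sqrt k-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ [15]. As $BN=o(d)$, the matrix with columns $P^\perp u(t)$ has least singular value at least $\sqrt d/2$ w.h.p. Also $\sum_{t\le n}\|Pu(t)\|^2\prec ds$. So every unit vector $w$ in the span of the first $n$ samples has $\|Pw\|^2\prec s$.

Gaussian tail bounds then give $\pi_n\prec(1+\theta s)/d$, and hence $\sum_{t\le n}\pi_t\prec\varepsilon^2s+s^2$. We have $(w_l\cdot w_j)^2\le1-\Gamma_n$, so Lemma 5.1 gives the third bound. Together with $a_j(j)\prec1$, it also gives $\sum_ta_j(t)^2\prec ds^2$. By Eq. (4), $\rho_j^2\prec s^2(1+\rho_j)$, which gives the first bound. ◁

### 5.2 Vector $i$ satisfies a differential equation

Assume Eq. (11) for all indices $j<i$. Choose $s_0=\ell^C\varepsilon^2$ so large that its first two estimates have relative error $o(1)$ for $s\ge s_0$. Below, $j$ ranges over indices less than $i$, a prime denotes the value after one step, and $u$ is the sample used in that step.

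Put $\zeta=Pu/\sqrt\lambda$ and $\zeta_j=\zeta\cdot e_j$. Call $u$ *typical* if:

- $\|\zeta\|\le\ell$ and $\big|\|P^\perp u\|^2-d\big|\le\ell\sqrt d$;
- the projection of $u$ onto the span of $P^\perp w_1,\dots,P^\perp w_i$ has norm at most $\ell$.

All samples are typical w.h.p. The one-step estimates below use only typicality and bounds on the current state. In martingale arguments we stop at an atypical sample. We also stop when no choice of orthonormal $e_j$ satisfies the bounds already established for the current state. That condition depends only on the past, and w.h.p. neither stop occurs.

**The earlier vectors.** Let $b_j=u_j\cdot w_j'$. We have the exact identities

$$u_j=u-\sum_{l<j}b_lw_l',\qquad b_j=a_j\frac{R_j+\|u_j\|^2}{R_j'},\qquad\|u_{j+1}\|^2=\|u_j\|^2-b_j^2.$$

Also $u\cdot w_j/\sqrt\theta=\zeta\cdot w_j+\tilde O(\varepsilon)$. Taking $j=1,\dots,i-1$ in turn and using Eq. (11), we get

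$$\begin{aligned}a_j/\sqrt\theta&=m\zeta_j+\tilde O(\varepsilon),&\|S_j'-S_j\|/R_j&\prec n^{-1/2}\le\varepsilon\sqrt s,\\ b_j/\sqrt\theta&=m(1+1/\bar\rho)\zeta_j+\tilde O(\varepsilon/s),&\|u_{j+1}\|^2&=d(1+\tilde O(\varepsilon^4)).\end{aligned}\tag{13}$$

The factor $1+1/\bar\rho$ appears because Eq. (2) uses the updated vector. Define

$$h(s)=m^2(1+1/\bar\rho)-1,\qquad\kappa(s)=m(1+\bar\rho)/\bar\rho^2.$$

Since $1+h=\beta(1+\bar\rho)/(1+\beta\bar\rho)$, Lemma 3.1 gives $0<h<\frac13$. As $h(0+)=\frac13$, the function $h$ is bounded away from zero on $(0,B]$.

**One step of vector $i$.** Put

$$\rho=\rho_i,\quad x=PS_i/d=x_\perp+\sum_jx_je_j,\quad D_j=S_j\cdot S_i/d^2,\quad y_j=\kappa D_j,$$

where $x_\perp$ is orthogonal to the $e_j$. Let $p=(x-\sum_jy_je_j)/\rho$, with coordinates $p_j=(x_j-y_j)/\rho$. By Eq. (12), $x/\rho$, $y_j/\rho$ and $p$ are $\tilde O(\sqrt s)$.

Eq. (12) and Eq. (13) give, for $k\le i$,

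$$\frac{u_k\cdot w_i}{\sqrt\theta}=\frac1\rho\Big(\zeta\cdot x-\sum_{l<k}\zeta_ly_l\Big)+\tilde O(\varepsilon),\qquad\frac{Pu_i}{\sqrt\theta}=\zeta-(1+h)\sum_j\zeta_je_j+\tilde O(\varepsilon/\sqrt s).$$

In particular, $a_i/\sqrt\theta=\zeta\cdot p+\tilde O(\varepsilon)$. Next,

$$\Delta(S_j\cdot S_i)=a_j\,u_j\cdot S_i+a_i\,u_i\cdot S_j'.$$

Because $u_{j+1}\perp w_j'$, we have $u_i\cdot w_j'=-\sum_{j<l<i}b_l\,w_l'\cdot w_j'\prec\varepsilon\sqrt\theta$. Combining these facts with the integral used for Eq. (5) gives

$$\begin{aligned}N\Delta x&=(\zeta\cdot p)\Big(\zeta-(1+h)\sum_j\zeta_je_j\Big)+\tilde O(\varepsilon),\\ N\Delta D_j&=m\zeta_j\Big(\zeta\cdot x-\sum_{l<j}\zeta_ly_l\Big)+\tilde O\big(\varepsilon\sqrt s\,\rho+\varepsilon s(\|p\|+\varepsilon)\big),\\ N\Delta f(\rho)&=(\zeta\cdot p)^2+\tilde O(\varepsilon\|p\|+\varepsilon^2).\end{aligned}\tag{14}$$

**A first lower bound on $\rho$.** The residual $u_i$ equals $\omega u$ plus a combination of the $S_j$, where

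$$\omega=\prod_j(1-a_jb_j/R_j')=1+\tilde O(1/n).$$

All these coefficients depend on $u$ only through $\|u\|$ and the products $u\cdot S_j$.

Choose $s_1=\ell^{-C}$ so small that the bounds in Eq. (12) are $o(1)$ for $s\le s_1$. The component of $w_i$ orthogonal to the range of $P$ and to all $S_j$ then has length $1-o(1)$. Let $\eta\sim N(0,1)$ be the coordinate of $u$ in that direction.

Reversing the sign of $\eta$ preserves the law and typicality of $u$, and changes $a_i$ by $(2+o(1))|\eta|$. So $|a_i|\ge\frac12$ with conditional probability at least $\frac1{10}$. Azuma's inequality and Eq. (4) give $R_i^2\gtrsim dn$ for $2s_0\le s\le s_1$. Since $\rho$ never decreases,

$$\varepsilon\sqrt s\prec\rho,\qquad 2s_0\le s\le B.\tag{15}$$

**Averaging.** Divide this range into blocks of between $\theta$ and $3\theta$ steps. On each block, the average of $\zeta\zeta^T$ is $P+\tilde O(\varepsilon)$.

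By Eq. (14), one step changes $x$ and $y_j$ by $\tilde O(\sqrt s/N)$, and $f(\rho)$ by $\tilde O(s/N)$. By Eq. (15), within a block $s$ and $\rho$ change by factors $1+\tilde O(\varepsilon^2)$. Likewise, $x/\rho$ and $y_j/\rho$ change by $\tilde O(\varepsilon^2\sqrt s)$.

We may thus interpolate $x$, $D_j$ and $f(\rho)$ linearly between block endpoints. With dots denoting derivatives in $s$, we obtain, almost everywhere,

$$\begin{aligned}\dot x_j&=-hp_j+\tilde O(\varepsilon),&\dot D_j&=mx_j+\tilde O(\varepsilon\sqrt s\,\rho+\varepsilon s\|p\|),\\ \dot x_\perp&=x_\perp/\rho+\tilde O(\varepsilon),&\tfrac{d}{ds}f(\rho)&=\|p\|^2+\tilde O(\varepsilon\|p\|+\varepsilon^2).\end{aligned}\tag{16}$$

### 5.3 Vector $i$ does not learn the earlier directions

Let $V=\sum_j\big(4(x_j-y_j)^2+y_j^2\big)$. We show that

$$V\prec\varepsilon^2s\rho,\qquad 2s_0\le s\le B.\tag{17}$$

The expansions at zero give $m\kappa=2/s+O(1)$ and $\dot\kappa/\kappa=-3/(2s)+O(1)$ on $(0,B]$. Hence

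$$\dot y_j=\frac{2x_j-\frac32y_j}s+O(\sqrt V)+\tilde O\big(\varepsilon\rho/s+\varepsilon\|p\|/\sqrt s\big).$$

The first term contributes $\sum_j(y_j^2-16(x_j-y_j)^2)/s\le V/s$ to $\dot V$. The last term contributes at most $V/(\ell s)+\tilde O(\varepsilon^2(\rho+\|p\|^2))$, by the arithmetic–geometric mean inequality and $\rho\prec s$. Each $\dot x_j$ contributes

$$-8h\rho p_j^2+\tilde O(\varepsilon\rho|p_j|)\le\tilde O(\varepsilon^2\rho).$$

Together,

$$\dot V\le\Big(\frac{1+1/\ell}s+O(1)\Big)V+\tilde O\big(\varepsilon^2(\rho+\|p\|^2)\big).$$

Since $(s/s_0)^{1/\ell}=O(1)$, Gronwall's inequality gives

$$\frac{V(s)}s\prec\frac{V(2s_0)}{s_0}+\varepsilon^2\int_{2s_0}^s(\rho+\|p\|^2)\frac{dt}t.$$

By Eq. (12), the first term is $\tilde O(\rho(2s_0)^2)=\tilde O(\varepsilon^2\rho(s))$. The last equation of Eq. (16), with Eq. (15), gives

$$\int_{\max(2s_0,t/2)}^{t}\|p\|^2\prec\rho(t)^2\prec t\rho(t).$$

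Summing over $O(\ell)$ dyadic intervals proves Eq. (17).

### 5.4 Vector $i$ starts without delay

We next show that

$$s\prec\rho,\qquad 4s_0\le s\le B.\tag{18}$$

Work in a window $t\le s\le2t$ contained in $[2s_0,s_1]$. Write $X_k=PS_k$, and let $\mathcal L$ be the span of the $X_j$, $j<i$. Let $\chi$ be the distance from $X_i$ to $\mathcal L$. Since $i\le r$, the range of $P$ contains a unit vector $e\perp\mathcal L$ with $e\cdot X_i=\chi$. Put $\xi=u\cdot e$.

Define $U\in\mathcal L$ by $U\cdot X_j=a_j$, and put $K=1+U\cdot u$. By Eq. (11) and Eq. (13), $U\prec1/(n\sqrt\theta)$ and $K=1+\tilde O(1/n)$.

The space $\mathcal L'$ is spanned by the vectors $X_j+a_jPu$, and $X_i'$ equals $X_i+a_iPu$ modulo $\mathcal L'$. The vector $e-\xi U/K$ is orthogonal to $\mathcal L'$. Taking its inner product with $X_i'$ gives

$$\chi'\ge(1-\tilde O(n^{-2}))\Big|\chi\Big(1+\frac{\omega\xi^2}{KR_i}\Big)+\alpha\xi\Big|,\qquad\alpha=\frac{a_i-\omega\xi\chi/R_i-U\cdot X_i}K.\tag{19}$$

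Reversing the sign of $\xi$ preserves $\omega$, $K$, $\alpha$, and the law and typicality of $u$. Reversing the sign of $\eta$ changes $\alpha$ by $(2+o(1))|\eta|$.

The projectors onto $\mathcal L$ and onto the span of the $e_j$ differ by $\tilde O(\varepsilon/\sqrt s)$. So $\chi e/d=x_\perp+\tilde O(\varepsilon\rho)$. It follows that

$$a_i-\omega\xi\chi/R_i\prec1+\sqrt{\theta V}/\rho,\qquad U\cdot X_i\prec\sqrt\theta(\sqrt V+\varepsilon\rho)/s.$$

Eq. (17) now gives $\alpha^2\prec s/\rho$. Choose $C_1\ge0$ so that $G^2:=\ell^{C_1}td\ge16\alpha^2R_i$ throughout the window. Put

$$L=\ell^{-C_1-10}td,\qquad z=\sqrt{\chi^2+L},\qquad\psi(\chi)=\operatorname{arsinh}(z/G).$$

Differentiation gives

$$\psi'(\chi)=\frac\chi{z\sqrt{G^2+z^2}},\qquad\psi''(\chi)\ge\frac{L/z^3-z/G^2}{\sqrt{G^2+z^2}}.$$

Since $\chi\psi'(\chi)\le1$, the first factor in Eq. (19) lowers $\psi$ by only $o(1)$ over the whole window. We omit it.

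By Eq. (15), $\xi^2/R_i\prec\theta^2/d$ and $\alpha^2\xi^2\prec\theta^{3/2}$, whereas $\theta^3\prec L$. For large $C_0$, the step in Eq. (19) thus changes $z$ by a factor $1+o(1)$. Average over the sign of $\xi$. By Taylor's formula, the mean increment of $\psi$ is at least

$$\frac{\xi^2}{\sqrt{G^2+z^2}}\Big[\frac{\chi^2}{2R_iz}+\alpha^2\Big(\frac L{4z^3}-\frac z{G^2}\Big)\Big].$$

Suppose $R_i<L$. If $\chi^2\ge L$, the bracket is at least $z/(4R_i)-z/(16R_i)\ge z/(8L)$. If $\chi^2<L$, it is at least $\alpha^2z/(32L)$.

For at least one sign of $\eta$, we have $|\alpha|\ge|\eta|/2$. The conditional drift of $\psi$ is therefore $\gtrsim\theta/(G\sqrt L)$ as long as $R_i<L$. Over the $tN$ steps of the window, these drifts total $\gtrsim\ell^5$. But $0\le\psi\lesssim\ell$.

By optional stopping, the probability of completing the window unstopped with $R_i<L$ is $O(\ell^{-4})$. A union bound over $O(\ell)$ dyadic windows gives $\rho(2t)\ge\ell^{-C_1-10}t$ for all of them. Since $\rho$ never decreases and $1\prec s_1$, Eq. (18) follows.

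### 5.5 Summary

For $s\ge4s_0$, Eq. (17) and Eq. (18) give $x_j,y_j\prec\varepsilon s$ and $p_j\prec\varepsilon$. Hence

$$w_j\cdot w_i=\frac{y_j}{\kappa\rho_j\rho}\prec\varepsilon\sqrt s.$$

Since $g'=2\rho f'$, Eq. (16) gives $\frac d{ds}(g(\rho)-\|x_\perp\|^2)\prec\varepsilon s^{3/2}$. The initial value of this difference is $\tilde O(s_0^3)$. Integrating and dividing by $\rho^2$,

$$\|x_\perp\|^2/\rho^2=\mu(\rho)+\tilde O(\varepsilon\sqrt s).$$

The last equation of Eq. (16) becomes $\frac d{ds}\sigma(\rho)=1+\tilde O(\varepsilon/\sqrt s)$. Therefore $\rho=\bar\rho(s)+\tilde O(\varepsilon\sqrt s)$ and $\|x_\perp\|/\rho=m(s)+\tilde O(\varepsilon)$.

Once $s\ge\ell^C\varepsilon^2$ for a large enough $C$, we have $\|x_\perp\|\gtrsim s^{3/2}$. By Eq. (16), the direction of $x_\perp$ then has derivative $\tilde O(\varepsilon s^{-3/2})$. Let $e_i$ be its final value, which is orthogonal to the $e_j$. The direction at time $s$ is $e_i+\tilde O(\varepsilon/\sqrt s)$, so

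$$Pw_i=x/\rho=m(s)e_i+\tilde O(\varepsilon).$$

For $\varepsilon^2\le s\le\ell^C\varepsilon^2$, Eq. (11) already follows from Eq. (12). This completes the induction. Lemma 5.2 covers $s<\varepsilon^2$, and a sufficiently large $C_0$ gives Theorem 2.2. ◁

## 6 Conclusions

For a growing spike, the first CCIPCA vector reaches squared cosine $c$ after $(1+o_P(1))(n_*+s_cd/\theta)$ samples. When $\theta\gg\ln^2d$, this is asymptotically at most $9/8$ of the batch sample size. For a fixed spike, the sample size has order $d^{1+1/(2\theta)}$ and an explicit limit law.

In the range of Theorem 2.2, the complementary step causes no first-order delay, so the factor $9/8$ holds for the whole principal subspace. We have not shown that this range is the largest possible. Unequal spikes and non-Gaussian data are not covered.
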